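# Hiding Is Choosing: A Short Proof of the Two-Action Decisiveness Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Which inputs should a controller keep if every reading must leave one action with the highest expected score? For circuit-defined models, Simas proved that finding such inputs within a budget is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete. Hardness holds with two actions and independent uniform inputs taking at most four values. He also classified two related checks.

We give a short, self-contained proof of the whole classification. A sum of squares removes the oracles. One multilinear form then lets the decision to hide an input stand for an existential bit. The argument uses no majority normal form, no closure theorem for PP, and no paired selectors. It proves hardness even when the budget is unlimited.

With two actions, three values per input already suffice for hardness if the independent inputs may be nonuniform. On Boolean products the budget query is only $\mathsf{coC}_{=}\mathsf P$-complete. We also shorten Simas's $\Sigma_2^P$-completeness proof for preserving inputs on circuit-defined restricted domains.

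## 1 Introduction

Suppose a greenhouse controller must heat or vent. It reads a switch and a four-position dial, and all eight settings are equally likely. The table gives the score of heating minus the score of venting.

| | dial 1 | dial 2 | dial 3 | dial 4 |
|---|---|---|---|---|
| switch up | $1$ | $5$ | $-1$ | $-5$ |
| switch down | $0$ | $-3$ | $0$ | $3$ |
| column sum | $1$ | $2$ | $-1$ | $-2$ |

A set of retained inputs is *decisive* if no reading produces a tie after the hidden inputs are averaged out. Hiding the dial fails, because both rows sum to zero. Keeping both inputs fails at the two zero entries. Keeping only the dial succeeds, because no column sums to zero.

**One switch holds two tests.** The table was built from two nonnegative vectors, $(1,2)$ and $(0,3)$. Hiding the switch tests whether the first vector has a zero. Keeping it tests whether the second does. The upper row holds their sum, so by nonnegativity it adds no further obstacle. The choice to hide the switch therefore acts as an existential bit. The dial cannot be hidden, and its readings act as a universal bit.

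**Many switches give the theorem.** The main result of Simas (2026, Theorem 6.35) classifies three decisiveness queries with two actions. Its hardest part concerns the choice of inputs. We prove that part by taking a product of switches and dials.

**Reading route.** Section 2 fixes the model, and Section 3 compares the two proofs. Section 4 is the complete proof of the classification. Section 5 contains two further results that the proof does not need. All reductions are polynomial-time many-one.

## 2 What a Decisive Input Set Must Guarantee

### 2.1 Fibers and Score Gaps

We use Simas's succinct dyadic product encoding. An instance has states $S=X_1\times\cdots\times X_n$, with domain sizes written in binary, and actions $a,b$. Circuits compute a distribution $P$ and a utility $U$. Their outputs are dyadic rationals of polynomial bitlength, and $P$ is promised to be nonnegative and normalized.

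**Definition 2.1 (Decisive Set).** For $I\subseteq[n]$ and $s\in S$, the *fiber* of $s$ consists of the states that agree with $s$ on $I$. Its *gap* is
$$G_I(s)=\sum_{t:\,t_I=s_I}P(t)\bigl(U(a,t)-U(b,t)\bigr).$$
The fiber has a unique winner if $G_I(s)\ne0$, and otherwise it *ties*. The set $I$ is *decisive* if no fiber ties.

As in the source, a fiber of probability zero ties.

### 2.2 Counting Classes

A function $f$ belongs to GapP if
$$f(w)=\sum_{p\in\{0,1\}^{\ell(|w|)}}h(w,p)$$
for a polynomial $\ell$ and an integer-valued polynomial-time function $h$. The languages in PP, $\mathsf C_{=}\mathsf P$ and $\mathsf{coC}_{=}\mathsf P$ are those of the forms $\{f>0\}$, $\{f=0\}$ and $\{f\ne0\}$, respectively, with $f\in\mathrm{GapP}$ (Fenner, Fortnow and Kurtz 1994).

GapP contains the polynomial-time integer functions and is closed under polynomial-time substitution. Expanding sums shows that it is closed under differences, products of two functions, and sums over strings of polynomial length. We need no other facts about these classes.

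## 3 What Must Be Proved

### 3.1 Three Questions About Ties

| Query | Question | Complete for |
|---|---|---|
| Decisiveness-Check | Is the given $I$ decisive? | $\mathrm{co}(\mathsf{NP}^{\mathsf{PP}})$ |
| Some-Observation-Decisiveness-Check | Does some fiber of the given $I$ have a unique winner? | $\mathsf{coC}_{=}\mathsf P$ |
| Within-Budget-Decisive-Set | Is some set of at most $k$ inputs decisive? | $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$ |

### 3.2 Relation to Existing Complexity Results

The closest work is Simas's proof, the only earlier one we know. His lower bound for the budget query has three stages.

1. He proves that an $\exists\forall\mathrm{MAJ}$ problem is complete (his Lemma 6.33). This uses the closure of PP under truth-table reductions (Beigel, Reingold and Spielman 1995; Fortnow and Reingold 1996), a conversion from strict to weak majority, and padding.
2. He turns each majority threshold into a family of nonzero tests (his Lemma 6.34).
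3. He gives each existential bit a pair of inputs. The budget forces one input from each pair, and hidden signs cancel the unselected assignments.

His lower bound for the first query uses the same closure theorem, through his Lemma S7.3.

Here one displayed formula, equation (1), replaces the first two stages and every use of that closure theorem. The formula is nonnegative, and this allows a single input to replace each pair in the third stage. Lemma 4.2 is the part we believe to be new. Paired inputs under a budget also appear in Krause and Guestrin (2009) and Yang (2026).

The other ingredients are borrowed. From Simas we take the upper bounds, the direct instances for the first two queries, and the use of opposite signs to penalize hiding an input. Guessing exact counts in place of oracle answers goes back to Torán (1991), and Fournier, Malod and Mengel (2011) make related use of nonzero tests. Certifying an oracle transcript is the method of Stockmeyer (1976) and Wrathall (1976). Lemma 4.1 is thus a known kind of normal form, proved here in the shape we need. The two values of our switch are the rows of the inclusion–exclusion matrix, up to sign.

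## 4 Certification Complexity

### 4.1 Squared Errors Remove the Oracle

Claimed oracle values are all correct exactly when their squared errors sum to zero. Below, $z$ and $x$ range over binary strings whose lengths are fixed polynomials in $|w|$.

**Lemma 4.1 (A Nonnegative Normal Form).**

(a) If $L\in\mathrm{co}(\mathsf{NP}^{\mathsf{PP}})$, there is a nonnegative $g\in\mathrm{GapP}$ with $w\in L\iff\forall x\ g(w,x)>0$.

(b) If $L\in\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$, there is a nonnegative $g\in\mathrm{GapP}$ with $w\in L\iff\exists z\,\forall x\ g(w,z,x)>0$.

*Proof.* (a) Let a clocked nondeterministic polynomial-time machine accept the complement of $L$ with oracle $\{q:f(q)>0\}$, where $f\in\mathrm{GapP}$. Read $x$ as the machine's nondeterministic choices followed by integers $c_1,c_2,\dots$, one per possible query. Each integer has enough bits to hold any queried value of $f$. Run the machine on these choices, answering its $i$th query $q_i$ with yes exactly when $c_i>0$. Put
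$$g(w,x)=\mathbf 1[\text{this run rejects}]+\sum_i\bigl(f(q_i)-c_i\bigr)^2,\tag{1}$$
where the sum is over the queries made. The run takes polynomial time, so $g\in\mathrm{GapP}$. We have $g(w,x)=0$ exactly when $x$ describes an accepting run with correct oracle values. Such an $x$ exists exactly when $w\notin L$.

(b) Let a nondeterministic polynomial-time machine accept $L$ with oracle $K\in\mathsf{NP}^{\mathsf{PP}}$. Let $z$ list its choices, its oracle answers and, for each answer yes, the choices for one run of the machine for $K$. Call $z$ *valid* if all these runs accept and every query answered no lies outside $K$. Then $w\in L$ exactly when some $z$ is valid.

Invalidity is in $\mathsf{NP}^{\mathsf{PP}}$: either simulate the listed runs and find one that rejects, or guess a query answered no together with a run accepting it. Apply (a) to the language of valid pairs $(w,z)$. ∎

### 4.2 Hiding an Input Chooses a Bit

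Summing a multilinear form over one argument substitutes the sum of that argument's values. We choose the values of each input so that this sum is useful.

**Lemma 4.2 (Decisive Sets Are the Witnesses).** Let a circuit compute integers $h(u,p)$ for $u=(z,x)\in\{0,1\}^m\times\{0,1\}^r$ and $p\in\{0,1\}^\ell$. Suppose that $g(u)=\sum_p h(u,p)$ is always nonnegative. In polynomial time one can construct a two-action instance whose decisive sets correspond bijectively to the strings $z$ with $\forall x\ g(z,x)>0$. Its inputs are independent and uniform, with two or four values each.

*Proof.* Put $N=m+r$. Regard vectors in $\mathbb Z^2$ as functions on $\{0,1\}$, and let $e_0=(1,0)$ and $e_1=(0,1)$. Use these independent uniform inputs, numbering the values of each in any order.

| Inputs | Values | Sum of the values |
|---|---|---|
| switches $v_1,\dots,v_m$ | $e_0+e_1,\ -e_1$ | $e_0$ |
| dials $v_{m+1},\dots,v_N$ | $e_0,\ e_1,\ -e_0,\ -e_1$ | $0$ |
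| counters $y_1,\dots,y_{N+\ell}$ | $0,1,2,3$ | not used |

Set $U(b,\cdot)=0$ and
$$U\bigl(a,(v,y)\bigr)=\begin{cases}h(u,p)\prod_{i=1}^N v_i(u_i)&\text{if }y=(u,p)\text{ is a binary string},\\0&\text{otherwise.}\end{cases}\tag{2}$$
This has a polynomial-size circuit. Since $P$ is constant, a fiber ties exactly when (2) sums to zero on it.

*Every counter must be hidden.* If a counter is retained, then (2) vanishes on each fiber where it reads $2$. So assume that all counters are hidden. Summing over them leaves
$$F(v)=\sum_{u\in\{0,1\}^N}g(u)\prod_{i=1}^N v_i(u_i),$$
which is linear in each vector $v_i$.

*Every dial must be retained.* Hiding a dial substitutes the zero vector into $F$, so every fiber ties.

*The switches choose $z$.* The remaining candidate sets correspond to strings $z\in\{0,1\}^m$, where $z_i=1$ means that switch $i$ is retained. Hiding a switch substitutes $e_0$. The fiber sums are therefore the values $F(v)$ in which $v_i=e_0$ for each hidden switch and the other $v_i$ range over their domains. None of these vectors has entries of opposite signs, and $g\ge0$. Hence
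$$|F(v)|=\sum_{u\in B(v)}g(u),\qquad B(v)=\operatorname{supp}v_1\times\cdots\times\operatorname{supp}v_N .$$
Every such box contains a point of the form $(z,x)$, because $z_i\in\operatorname{supp}v_i$ for $i\le m$ and no dial value is zero. Conversely, every singleton $\{(z,x)\}$ is such a box: set the retained switches to $-e_1$ and dial $j$ to $e_{x_j}$. Thus all fiber sums are nonzero exactly when $g(z,x)>0$ for every $x$. ∎

The greenhouse table is $F$ for $g(0,\cdot)=(1,2)$ and $g(1,\cdot)=(0,3)$.

### 4.3 The Classification

**Theorem 4.3 (Two-Action Decisiveness; Simas 2026, Theorem 6.35).** For two actions in the succinct dyadic product encoding:

1. Decisiveness-Check is $\mathrm{co}(\mathsf{NP}^{\mathsf{PP}})$-complete, and its restriction to $I=\varnothing$ is $\mathsf{coC}_{=}\mathsf P$-complete.
2. Some-Observation-Decisiveness-Check is $\mathsf{coC}_{=}\mathsf P$-complete.
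3. Within-Budget-Decisive-Set is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete.

Hardness holds for independent uniform inputs on a full product. These inputs are Boolean in items 1 and 2, and have at most four values in item 3. In addition, item 3 remains hard when $k$ is the total number of inputs.

*Proof.* *Membership.* After the common power-of-two denominator is cleared, $G_I(s)$ is a GapP function of the instance, $I$ and $s$. One PP query, $G_I(s)^2>0$, decides whether a fiber ties. Guessing a tied fiber puts the complement of the first query in $\mathsf{NP}^{\mathsf{PP}}$. Guessing $I$ and then asking the first query gives the bound in item 3. The second query asks whether the GapP function $\sum_sG_I(s)^2$ is nonzero. For $I=\varnothing$ there is only one fiber, so the first two queries coincide.

*Hardness.* For item 1, take $g(w,x)=\sum_ph(w,x,p)$ from Lemma 4.1(a). Use uniform Boolean inputs $(x,p)$, put $U(a,\cdot)=h(w,\cdot)$ and $U(b,\cdot)=0$, and retain $x$. The gap at reading $x$ is a positive multiple of $g(w,x)$, so this set is decisive exactly when $w\in L$.

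For item 2 and the case $I=\varnothing$, use the same construction with an arbitrary GapP function $f(w)$ and no block $x$. The only fiber has a unique winner exactly when $f(w)\ne0$.

For item 3, take $g(w,z,x)=\sum_ph(w,z,x,p)$ from Lemma 4.1(b). Fix $w$, apply Lemma 4.2, and let $k$ be the number of inputs. A decisive set exists exactly when $w\in L$. ∎

## 5 Two Further Results

### 5.1 How Many Values Does an Input Need?

Both proofs use four-valued inputs. The next result shows that they cannot be replaced by bits unless $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}=\mathsf{coC}_{=}\mathsf P$. Its second part adapts the spectral test for correlation immunity of Xiao and Massey (1988).

**Proposition 5.1 (Three Values Versus Two).** With two actions, Within-Budget-Decisive-Set is

(a) $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete for independent, possibly nonuniform inputs with at most three values;

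(b) $\mathsf{coC}_{=}\mathsf P$-complete on Boolean products, with uniform or arbitrary circuit-defined distributions.

*Proof.* (a) In Lemma 4.2, give the dials the values $e_0,e_1,-e_0-e_1$ and the counters the values $0,1,2$. The dial values still sum to zero, include $e_0$ and $e_1$, and are nonzero vectors without opposite signs. That is all the proof used about them. A uniform three-valued input is not dyadic, so give these inputs probabilities $\frac14,\frac14,\frac12$. Divide the utility (2) by $P(v,y)$, which is a power of two. Each gap is then the plain sum of (2) over its fiber, and the argument applies unchanged.

(b) Put $\chi_J(t)=(-1)^{\sum_{j\in J}t_j}$ and
$$c_J=\sum_tP(t)\bigl(U(a,t)-U(b,t)\bigr)\chi_J(t).$$
Fourier inversion, summed over a fiber, gives
$$G_I(s)=2^{-|I|}\sum_{J\subseteq I}c_J\chi_J(s).$$
A decisive set therefore contains some $J$ with $c_J\ne0$. Conversely, an inclusion-minimal $J$ with $c_J\ne0$ is decisive, since $G_J(s)=\pm2^{-|J|}c_J$. So the answer is yes exactly when $\sum_{|J|\le k}c_J^2\ne0$. After denominators are cleared, this sum is in GapP. Hardness is the case $k=0$, which is the case $I=\varnothing$ of Theorem 4.3. ∎

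### 5.2 Missing Combinations Need No Blocks

Simas also classifies a static problem. Circuits recognize a nonempty set of allowed states and compute their inputs and utilities. A set $I$ is *sufficient* if allowed states that agree on $I$ have the same optimal actions.

His hardness proof uses blocks of bits, complete bipartite forcing graphs, identifier bits and calibration pairs. The hitting-set view of Skowron and Rauszer (1992) makes these unnecessary. The reduction below is the standard choice of one literal per variable, and is close in spirit to the succinct covering problems of Umans (1999).

**Theorem 5.2 (Restricted Domains; Simas 2026, Theorem 6.7).** For circuit-defined restricted states, deciding whether some sufficient set has size at most $k$ is $\Sigma_2^P$-complete. Hardness holds with Boolean inputs and two actions.

*Proof.* For membership, guess $I$ and check all pairs of states.

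For hardness, take a sentence $\exists z\,\forall x\,\varphi(z,x)$ with $m=|z|\ge1$, and set $k=m$. States are bit vectors in three blocks, of lengths $m$, $m$ and $|x|$. Allow the zero vector, with $a$ uniquely optimal. Also allow the following nonzero vectors, with $b$ uniquely optimal:

- $(\delta_j,\delta_j,0)$ for $j\le m$, where $\delta_j$ is the $j$th unit vector;
- $(z,\bar z,x)$ whenever $\varphi(z,x)$ is false, where $\bar z$ is the bitwise complement.

Polynomial-size circuits describe this instance. A set is sufficient exactly when it meets the support of every nonzero state.

The first $m$ supports are disjoint. A set within budget meets them all exactly when it consists of one position from each. Encode such a set by $z^*$, with $z^*_j=0$ if it uses position $j$ of the first block and $z^*_j=1$ otherwise. It misses the support of $(z,\bar z,x)$ exactly when $z=z^*$. It is therefore sufficient exactly when $\forall x\,\varphi(z^*,x)$. ∎

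## 6 Verification Scope

The proofs use no lemma from the source paper, and they have not been machine-checked. The imported results are the GapP descriptions in Section 2.2 and, for Theorem 5.2, the $\Sigma_2^P$-completeness of $\exists\forall$ Boolean sentences (Stockmeyer 1976; Wrathall 1976). We do not revisit Simas's results on observation coverage, approximation or sequential decisions.

## 7 Open Problems

The Fourier argument relies on there being a single gap function. It does not classify the budget query on Boolean products with three actions, and we leave that case open.

## 8 Conclusion

Writing the source problem as a sum of squares removes the oracles and makes every relevant count nonnegative. Nonnegativity then lets one input hold two tests, one applied when it is hidden and one when it is kept. With two actions, the difficulty of choosing decisive inputs comes from avoiding ties, and it persists without any budget.
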